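# Intrinsic complexity well-quasi-orders the identifiable language collections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Schulte showed that the accumulation order of a language collection is its mind change complexity, and that weak reductions between learning problems respect this ordinal. This paper studies the reducibility order itself. As in their information-theoretic setting, we do not require computability. We prove that weak reducibility is a well-quasi-order on all collections identifiable in the limit: in every infinite sequence of such collections, some collection reduces to a later one. There is no restriction on the mind change bound. It follows that every property of learning problems inherited under reductions is characterized by finitely many forbidden problems. The proof describes each collection with an ordinal mind change bound by a schema, and shows that sequences of schemas have limits. The theorem fails for strong reducibility, even for finite collections with one mind change.

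*Keywords:* Inductive inference; Intrinsic complexity; Accumulation order; Well-quasi-order

## 1. Introduction

There are two established ways to compare problems in Gold's model of identification in the limit [11]. One counts mind changes with ordinals [10,1]. The other, intrinsic complexity, uses reductions: one problem is at most as hard as another if its data can be translated into data for the other, and the answer translated back [9,14].

Luo and Schulte [17], building on Apsitis [2], connected the two through topology. They proved that the optimal mind change bound of a collection is its accumulation order, and that reductions cannot decrease this ordinal. Accumulation order is far from a complete invariant, however. Among collections of order 1 there are already arbitrarily large finite families of mutually irreducible problems. This leaves the question whether learning problems admit a structure theory, or whether they can be hard in infinitely many independent ways. We answer it for reductions that need not be computable.

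**Main result.** *If $\mathcal L_0,\mathcal L_1,\dots$ are identifiable language collections, then $\mathcal L_i$ is weakly reducible to $\mathcal L_j$ for some $i<j$.*

Thus there is no infinite family of mutually irreducible problems, and no infinite sequence of ever easier ones. For each problem $\mathcal L$, a finite list of obstructions accounts for every failure to reduce to $\mathcal L$.

For computable reductions, Jain and Sharma [15] embedded all finite acyclic graphs into the degrees, and Jain, Kinber and Wiehagen [13] characterized particular hierarchies of degrees. De Brecht and Yamamoto [4] treated reductions and complete problems topologically. The closest well-quasi-order theorems come from descriptive set theory, where our reductions are the continuous reductions between functions. A theorem of van Engelen, Miller and Steel [6] covers Borel functions with finitely many values (see [3, Section 1.1]). Carroy and Pequignot [3] cover continuous functions. An identification problem typically has infinitely many answers, and the map from texts to answers is discontinuous as soon as one mind change is needed. So neither theorem applies. The difficulty is that one translation of answers must work along all texts simultaneously, while the same language can arise in many different subproblems.

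Our proof uses several known ideas. Labeled forests are a standard representation of discontinuity [12,18]. Like Laver's theorem on scattered linear orders [16], the argument rests on better-quasi-orders. We describe limits by expressions, as in the theory of ideal completions [8], and the expressions bind names, as in [20]. We induct on classes that omit a given element, following de Jongh and Parikh [5], and our kernels play the role of the cores of Δ-systems [7]. The new ingredients are the language of schemas and the limit theorem for it.

Section 2 gives the definitions and disposes of collections without a mind change bound. Section 3 introduces schemas, and Section 4 proves the limit theorem. Section 5 applies it to language collections. Section 6 gives consequences and shows where the result stops.

## 2. Preliminaries: identification and reducibility

### 2.1. Standard concepts

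We follow the terminology of [17]. A **language** is a subset of $\mathbb N$. A **text** for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose set of numbers, its **content**, is $L$. A collection $\mathcal L$ is **identifiable** if some function from finite sequences to $\mathcal L\cup\{?\}$ converges to $L$ on every text for every $L\in\mathcal L$. Such a collection is countable.

For finite $D$, let $\mathcal L|D=\{L\in\mathcal L:D\subseteq L\}$. These sets are a base for a topology. The collection is **scattered** if transfinitely repeated removal of isolated points exhausts it. The stage at which $L$ is removed is its **accumulation order** $\mathrm{acc}(L)$, and $\mathrm{acc}(\mathcal L)$ is the supremum of these ordinals. The scattered collections are those identifiable with an ordinal mind change bound [17, Corollary 3.1].

If $\mathcal L$ is scattered, each $L\in\mathcal L$ has a finite subset $D$ such that all other members of $\mathcal L|D$ have smaller order [17, Lemma 3.1]. We then say that $L$ **uniquely tops** $D$.

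### 2.2. Weak reducibility

**Definition 2.1.** We write $\mathcal L\le_w\mathcal L'$ if there are a prefix-preserving map $\Theta$ on finite sequences and a partial map $\Xi:\mathcal L'\to\mathcal L$ with the following property. For every text $T$ for any $L\in\mathcal L$, the sequence $\bigcup_n\Theta(T[n])$ is a text for some $L'\in\mathcal L'$ with $\Xi(L')=L$.

For collections of recursively enumerable languages, this is the weak reducibility of [14] and [17, Definition 6.2], relative to an arbitrary oracle. A reduction in that sense determines $\Xi$ by [17, Proposition 6.3(1)]. Conversely, an oracle can apply $\Xi$ to grammars one at a time.

A quasi-order is a **well-quasi-order** (wqo) if every infinite sequence has $q_i\le q_j$ for some $i<j$.

**Theorem 2.1.** *The identifiable language collections are well-quasi-ordered by $\le_w$.*

The collections without a mind change bound form a single top degree. This is in line with the completeness results of [14,4], and we include the short proof.

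**Proposition 2.1.** *If $\mathcal L$ is identifiable and $\mathcal L'$ is not scattered, then $\mathcal L\le_w\mathcal L'$.*

**Proof.** Let $\mathcal K\subseteq\mathcal L'$ be nonempty and without isolated points. Every nonempty $\mathcal K|D$ is infinite, since otherwise an inclusion-maximal member would be isolated. For all such $D$ and all $L\in\mathcal L$, choose pairwise distinct languages $L_{D,L}\in\mathcal K|D$, and put $\Xi(L_{D,L})=L$. The map $\Theta$ runs a learner for $\mathcal L$. At each new conjecture $L$, it starts to enumerate $L_{D,L}$, where $D$ is the content of its output so far. □

### 2.3. Better-quasi-orders

An **array** in a quasi-order $Q$ is a Borel map $f$, with countable range, from the infinite subsets of some infinite subset of $\mathbb N$ to the discrete space $Q$. Write $Z^-=Z\setminus\{\min Z\}$. The array is **bad** if $f(Z)\not\le f(Z^-)$ for all $Z$. If there is no bad array, $Q$ is a **better-quasi-order** (bqo). We use the following standard facts; see [19].

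1. Every bqo is a wqo. Well-orders and finite products of bqos are bqos. So are the downward closed subsets of a bqo under inclusion.
2. (Galvin–Prikry.) An array with finite range is constant on the infinite subsets of some infinite set.
3. (Minimal bad array lemma.) Let $\prec$ be a well-founded strict partial order contained in $\le$. If $Q$ has a bad array, it has a bad array $f$ such that no bad array $g$ on a subdomain satisfies $g(Z)\prec f(Z)$ for all $Z$.

We also use two facts about a wqo: its downward closed subsets are well-founded under inclusion, and it is a finite union of directed subsets.

## 3. Schemas: descriptions of learning problems

### 3.1. Forests and frames

A **forest** is a countable partial order without infinite chains, in which the ancestors of each node form a chain, and whose nodes have labels in $\mathbb N$. Its connected components are its **trees**. Every subset of a forest is a forest. In the application, a path lists the successive languages that a text makes plausible.

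A **layering** $X=X_1\cdots X_h$ is a partition, with empty parts allowed, such that each $X_1\cup\dots\cup X_a$ is closed under ancestors. A **grouping** is an equivalence relation whose classes are unions of trees. The finest grouping is the **tree grouping**, whose classes are the trees.

A **date** is a countable ordinal or a date variable $\tau$. Dates are interpreted by groupings $\sim_d$. Intuitively, a $\sim_d$-class consists of the possibilities that remain at time $d$. A **frame** is a forest with groupings $\sim_d$ for all countable ordinals $d$, such that $\sim_0$ relates all nodes and later groupings refine earlier ones. Subsets inherit groupings by restriction.

Let $\Gamma$ be a finite set of pairs of dates. A forest **obeys** $\Gamma$ if the following holds for each $(d,e)\in\Gamma$: for every $\sim_d$-class $C$ there is a number $n$ such that the intersection of $C$ with any $\sim_e$-class carries at most $n$ labels.

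### 3.2. Blocks and schemas

We define expressions together with their satisfaction by a forest $X$, relative to any interpretation of their free dates by groupings.

**Definition 3.1.** **Blocks** are generated inductively by three rules.

1. $\mathrm{const}(d,\Gamma)$ is satisfied if the labels are constant on each $\sim_d$-class and $X$ obeys $\Gamma$.
2. For a countable set $\Delta$ of blocks, the **star** $\mathrm{star}_d(\Delta)$ is satisfied if each $\sim_d$-class has a finite layering in which every layer satisfies a member of $\Delta$.
3. For a block $A$, the block $\nabla\tau.A$ is satisfied if $A$ is satisfied when $\tau$ is interpreted as the tree grouping of $X$.

Schemas also contain **names**, drawn from $\mathbb N$. They record that the same label occurs in different places. An **assignment** $g$ gives functions $g_x:X\to\mathbb N$ to some names $x$. The **atom** $x(d,\Gamma)$ is satisfied if $X$ is empty, or if $g_x$ is defined, equals the labeling of $X$, and $X$ obeys $\Gamma$. We call $d$ the date of this occurrence of $x$. A **prefix** is an atom or a star.

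**Definition 3.2.** **Schemas** are generated by three rules.

1. The **join** $t_1\vee\dots\vee t_m$, where $m\ge0$, is satisfied if the trees of $X$ can be divided into forests that satisfy $t_1,\dots,t_m$ respectively. We write $\varepsilon$ for the empty join.
2. For a prefix $A$, the schema $A\cdot t$ is satisfied if there is a layering $X=X_1X_2$ such that $X_1$ satisfies $A$ and $X_2$ satisfies $t$. If $A$ is an atom, **its name must not be free in $t$**.
3. For a finite list $\bar x$ of names, $\nabla\tau\bar x.t$ is satisfied if $t$ is satisfied when $\tau$ is interpreted as the tree grouping and the names $\bar x$ receive suitable functions that are constant on trees. Occurrences bound here must have date $\tau$.

All free occurrences of a name must have the same date. Except when we discuss subexpressions, blocks and schemas have no free date variables, and the dates of free names are ordinals. We rename bound symbols freely and keep them distinct from each other and from free symbols. A schema has finitely many names and countably many ordinals.

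A **model** of $t$ is a frame with an assignment to some of the free names of $t$, such that $t$ is satisfied and each $g_x$ is constant on the classes of the date of $x$.

**Examples.**

1. $\nabla\tau x.\,x(\tau,\emptyset)\cdot\varepsilon$ says that each tree has a single label. It corresponds to SINGLE, the collection of singletons.
2. $\nabla\tau.\,\mathrm{star}_\tau(\{\mathrm{const}(\tau,\emptyset)\})\cdot\varepsilon$ says that each tree has finitely many layers, each with a single label. It corresponds to COINIT, the collection of final segments of $\mathbb N$.
3. Consider $\nabla\tau x.\,x(\tau,\emptyset)\cdot\nabla\tau' y.\,y(\tau',\Gamma)\cdot\varepsilon$. With $\Gamma=\{(\tau,\tau)\}$, each tree has finitely many labels. With $\Gamma=\{(0,\tau)\}$, their number is also bounded uniformly over all trees.

**Lemma 3.1.**

1. *Satisfaction is preserved by passing to a subset, refining groupings, and assigning values to further names. The empty forest satisfies every expression.*
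2. *If all layers of a finite layering satisfy the same star, so does the whole forest.*
3. *If the trees of $X$ are divided into finitely many forests that satisfy a schema $t$ under a common assignment, then $X$ satisfies $t$.*
4. *Suppose that every free date of an expression, apart from the dates of names, is interpreted by a refinement of a grouping $\approx$. Then $X$ satisfies the expression iff every $\approx$-class does.*

**Proof.** Part 1 follows by simultaneous induction on expressions. For binders, note that the tree grouping of a subset refines the restriction of the original tree grouping. For Part 2, concatenate the layerings within each class. Part 3 follows by induction on $t$, adding the bounds for atoms and using Part 2 for stars. For Part 4, every bound and every layering required by a star concerns a set inside one $\approx$-class. Hence the witnesses for different classes can be combined. □

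### 3.3. Blocks are well-quasi-ordered

For blocks, write $A\le B$ if every frame that satisfies $A$ satisfies $B$.

For ordinal dates, write $(d,\Gamma)\le(d',\Gamma')$ if $d\le d'$ and every pair in $\Gamma'$ is coordinatewise at least some pair in $\Gamma$. In that case a frame that obeys $\Gamma$ obeys $\Gamma'$, and $\mathrm{const}(d,\Gamma)\le\mathrm{const}(d',\Gamma')$. This order on pairs $(d,\Gamma)$ is a bqo, because it compares the complements of the upward closures of $\Gamma$ and $\Gamma'$ in $\omega_1\times\omega_1$ by inclusion.

**Lemma 3.2.** *The blocks form a bqo.*

**Proof.** Let $\prec$ be the transitive closure of the relations $A\prec\mathrm{star}_d(\Delta)$ for $A\in\Delta$, and $A[\theta/\tau]\prec\nabla\tau.A$ for countable ordinals $\theta$. It is well-founded, since syntactic height decreases. It is contained in $\le$ by Lemma 3.1(1).

Suppose that $f$ is a minimal bad array. By Galvin–Prikry we may assume that all its values are formed by the same rule. The preceding paragraph excludes the first rule.

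Suppose $f(Z)=\nabla\tau.A_Z$. Choose a countable $\theta>0$ above all ordinals in the range of $f$, and put $g(Z)=A_Z[\theta/\tau]$. In any frame we may replace all groupings from $\theta$ onward by the tree grouping. Therefore $g(Z)\le g(Z^-)$ would imply $f(Z)\le f(Z^-)$. So $g$ is bad, contrary to minimality.

Suppose $f(Z)=\mathrm{star}_{d(Z)}(\Delta_Z)$. By Galvin–Prikry and the well-foundedness of the ordinals, we may assume $d(Z)\le d(Z^-)$ throughout. Since $f$ is bad, some $g(Z)\in\Delta_Z$ lies below no member of $\Delta_{Z^-}$. Choose it as a function of $(f(Z),f(Z^-))$. Then $g$ is a bad array, again contrary to minimality. □

## 4. Limits of schemas

The minimal bad array argument does not extend directly to names, because different parts of a schema may compete for the same name. We prove a stronger statement: outside a finite kernel, a comparison can avoid any bounded set of names.

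### 4.1. Tame sequences

Let $K$ be a finite set of names, and let $R$ be a set of names disjoint from $K$. A frame with assignment $g$ **fits $t$ over $K$ via $R$** if it carries a model of $t$ whose assignment $g'$ satisfies
$$\operatorname{dom}g'\subseteq K\cup R\qquad\text{and}\qquad g'|K\subseteq g.$$
We write $t\le_K t'$ **via** $R$ if every model of $t$ fits $t'$ in this way. If $R$ is omitted, all names outside $K$ are allowed.

The relation $\le_K$ is a quasi-order, and a composite comparison holds via the set used in its last step. The relation is unchanged if we permute the names on either side while fixing $K$ pointwise. A comparison over $K$ gives one over any subset of $K$. A comparison via $R$ also holds over any finite superset of $K$ disjoint from $R$.

Fix a nonprincipal ultrafilter on $\mathbb N$. **Almost all** refers to this ultrafilter. For any sequence in a wqo,
$$\text{for almost all } i,\ \text{for almost all } j,\quad q_i\le q_j.\tag{1}$$
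Otherwise we could successively choose a subsequence with no increasing pair.

**Definition 4.1.** Let $(E_j)$ be a sequence of finite sets of schemas. It **weakly covers** a schema $u$ over $K$ if there is a number $r$ such that, for every finite set $F$ of names and almost all $j$,
$$u\le_K u'\ \text{ via } R\quad\text{for some } u'\in E_j\text{ and some } R\text{ with } |R|\le r,\ R\cap F=\emptyset.\tag{2}$$
It **covers** $u$ over $K$ if there is an $r$ such that, for every $k$ and almost all $j$, condition (2) holds for all $F$ of size at most $k$.

A sequence $(t_n)$ is **(weakly) regular with kernel** $K$ if $(\{t_j\})$ (weakly) covers $t_i$ over $K$ for almost all $i$.

All these properties persist when $K$ is enlarged.

**Definition 4.2.** Let $(t_n)$ be regular with kernel $K$. A schema $t^*$ is a **limit** of the sequence if:

- (L1) $t_i\le_K t^*$ for almost all $i$;
- (L2) every model of $t^*$ fits $t_j$ over $K$ for almost all $j$;
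- (L3) every free name of $t^*$ lies in $K$ and is free, with the same date, in almost all $t_n$.

A sequence is **tame** if the names in each term can be permuted so that the following hold. The sequence is regular. Moreover, if almost all terms have their ordinals in a finite set $\Omega\ni0$, it has a limit with ordinals in $\Omega$. A class of schemas is **good** if all its sequences are tame.

Tameness depends only on almost all terms, so we freely replace exceptional terms by copies of others. Finite unions of good classes are good, and so is the closure of a good class under permutations of names. Whenever we construct a limit below, we assume that a set $\Omega$ is given.

We often assemble a model from models on subsets. A function that is constant on the classes of a subset extends to one that is constant on the classes of the whole frame. For a kernel name, we instead keep the original function on the whole frame. This is legitimate: by (1), for almost all $i$ and almost all $j$, a name in $K$ that is free in $t_j$ is free in $t_i$ with no greater date. For limits, (L3) gives the same guarantee. We use these conventions without further comment.

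**Lemma 4.1.**

1. *For a regular sequence with kernel $K$, a frame with assignment that fits almost all terms over $K$ does so over every finite $K'\supseteq K$.*
2. *For a tame sequence and a finite set $F$, the permutations in Definition 4.2 can be chosen to fix $F$ pointwise, and the kernel to contain $F$.*
3. *A tame sequence $(t_n)$ is weakly regular without any permutation. In particular, almost all $i$ have the following property: for every finite $F$, we have $t_i\le_F t_j$ for almost all $j$.*

**Proof.** Part 1: First fit a term that is covered. Then apply (2) with $F=K'$.

Part 2: Let $\pi_n$ and $K$ witness tameness. For each $x\in F$, either $\pi_nx$ is almost always one fixed member of $K$, or it is almost always outside $K$. By further permutations fixing $K$, we can therefore make $\pi_n|F$ almost always the same map. One more permutation, applied to all terms, the kernel and the limit, makes this map the identity. Now enlarge the kernel, using Part 1.

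Part 3: Let $K_0$ consist of the values of those sequences $(\pi_n^{-1}x)_n$, for $x\in K$, that are almost always constant. The other such sequences almost always avoid any given finite $F$. Choose $R$ disjoint from $\pi_jF$ with $\pi_it_i\le_K\pi_jt_j$ via $R$. Then $t_i\le_{K_0}t_j$ via $\pi_j^{-1}(K\cup R)\setminus K_0$. This set avoids $F$ and has at most $r+|K|$ elements. The comparison also holds over $K_0\cup F$, hence over $F$. □

The next lemma lets us pass from weak covering to covering.

**Lemma 4.2.** *Let $(E_n)$ be a sequence of finite sets of schemas, and let $F_0$ be finite. There are permutations $\pi_n$ fixing $F_0$ pointwise such that, for every finite $K$, the sequence $(\pi_nE_n)$ covers over $K$ each member of $\bigcup_n\pi_nE_n$ that it weakly covers over $K$.*

**Proof.** A *germ* is a sequence of names, taken up to equality at almost all indices. A *request* consists of a renamed copy $u$ of a member of $\bigcup_nE_n$, a finite set $K$, distinct germs $(\gamma_x)_{x\in K}$, and a number $r$. A set $F$ *spoils* the request at $j$ if (2) fails after we apply to $E_j$ and $F$ a permutation sending each $\gamma_x(j)$ to $x$. The choice of permutation is immaterial.

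If, for some $k$, almost every $j$ has a spoiling set of size at most $k$, select finitely many germs whose values list such sets. Each finite set of germs is involved in only countably many requests. So there is a countably infinite set of germs that contains the constants from $F_0$ and is closed under these selections. Enumerate it without repetition as $(\gamma_x)_{x\in\mathbb N}$, with $\gamma_x$ constantly $x$ for $x\in F_0$.

Let $\pi_n$ fix $F_0$ and send $\gamma_x(n)$ to $x$ for all $x<m$, with $m\le n$ as large as possible. For each $x$, we then have $\pi_n\gamma_x(n)=x$ for almost all $n$.

Suppose the permuted sequence fails to cover $u$ over $K$ with bound $r$. The germs selected for the corresponding request are the $\gamma_y$ with $y$ in some finite set $F$. For this fixed $F$, condition (2) fails for almost all $j$. So weak covering with bound $r$ fails too. □

### 4.2. Closure properties

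**Lemma 4.3.** *Let $\mathcal A$ be good. Then so are:*

1. *the class of schemas $A\cdot u$, where $A$ is a prefix and $u\in\mathcal A$;*
2. *the class of schemas $\nabla\tau\bar x.u$ such that $u[\theta/\tau]\in\mathcal A$ for all sufficiently large countable $\theta$;*
3. *the class of schemas that are finite joins of members of $\mathcal A$.*

**Proof.** Part 1: Consider $A_n\cdot u_n$. We may assume that $(u_n)$ is regular with kernel $K$, and has a limit $u^*$ when one is required. We may also assume that the $A_n$ are all atoms or all stars.

Suppose $A_n=x_n(d_n,\Gamma_n)$. By permutations fixing $K$, make $x_n$ almost always one name $x$, and add $x$ to the kernel. Applying (1) to the pairs $(d_n,\Gamma_n)$ gives regularity. If $\Omega$ is given, $A_n$ is almost always one atom $A$, and $A\cdot u^*$ is a limit. It is a schema because, by (L3), $x$ is not free in $u^*$.

Suppose the $A_n$ are stars. Let $I$ be the set of $i$ with $A_i\le A_j$ for almost all $j$. By Lemma 3.2 and (1), almost all $i$ lie in $I$, which gives regularity. A limit is $\mathrm{star}_0(\{A_i:i\in I\})\cdot u^*$. For (L2), a layering uses only finitely many $A_i$. They all lie below $A_j$ for almost all $j$, so Lemma 3.1(2) applies.

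Part 2: Let $t_n=\nabla\tau\bar x_n.u_n$. Choose $\theta>0$ above all ordinals of the sequence, with all $u_n[\theta/\tau]$ in $\mathcal A$. Permute names so that these schemas form a regular sequence. When the groupings from $\theta$ onward are the tree grouping, the models of $t_n$ are exactly the models of $u_n[\theta/\tau]$ with the values of $\bar x_n$ forgotten. Each kernel name is free in almost all $t_n$ or in almost none. So $(t_n)$ is regular. From a limit $u^*$ of $(u_n[\theta/\tau])$ we obtain the limit $\nabla\tau\bar x.u^*[\tau/\theta]$, where $\bar x$ lists the free names of $u^*$ of date $\theta$.

Part 3: Let $t_n=\bigvee E_n$, and permute names as in Lemma 4.2.

*Regularity.* We claim that there is a finite $K$ such that, for almost all $i$, the sequence $(E_j)$ weakly covers every member of $E_i$ over $K$. Suppose not. For each $i$, choose $k(i)\le i$ as large as possible such that some $u_i\in E_i$ is not weakly covered over $\{0,\dots,k(i)\}$. For every $k$, almost all $i$ have $k(i)\ge k$. By Lemma 4.1(3), the sequence $(u_i)$ is weakly regular with some kernel. That kernel is contained in $\{0,\dots,k(i)\}$ for almost all $i$, a contradiction.

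By Lemma 4.2, there is thus a set $I$ containing almost all indices such that every member of $S=\bigcup_{i\in I}E_i$ is covered over $K$. Take any finite list from $S$, with repetitions allowed. For almost all $j$, we can apply (2) to its members in turn, each time avoiding both $F$ and the sets $R$ already used. The resulting assignments are compatible, and Lemma 3.1(3) combines the resulting models into a model of $t_j$. We call this *disjoint assembly*. Applied to the list $E_i$, it proves regularity.

*The limit.* By Lemma 4.1(3), the set $S$ is well-quasi-ordered by $\le_K$. Write it as a union of nonempty directed sets $S_1,\dots,S_m$. Each $S_a$ is countable, so it has an increasing cofinal sequence. Choose $u_j^a\in E_j$ above as many of the first $j$ terms of that sequence as possible. Then each member of $S_a$ is $\le_K u_j^a$ for almost all $j$.

By Lemma 4.1(2), after permutations fixing $K$, the sequence $(u_j^a)_j$ has a limit $v_a$ with a kernel containing $K$. Let $\bar x$ list the free names of $v_a$ outside $K$. Replace each atom $x(d,\Gamma)$ of such a name by $x(\tau,\Gamma\cup\{(0,d)\})$, and bind the result with $\nabla\tau\bar x$. Call this schema $\tilde v_a$. Clearly $v_a\le_K\tilde v_a$.

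Conversely, every model of $\tilde v_a$ divides into finitely many models of $v_a$ with the same values on $K$. To see this, fix the partitions and layerings that witness satisfaction, and let $x\in\bar x$ have date $d$ in $v_a$. Because of the added pair $(0,d)$, there is an $n$ such that the nodes sent to atoms of $x$ carry at most $n$ labels in each $\sim_d$-class. List these labels by $n$ functions that are constant on $\sim_d$-classes. On each tree, one of these functions can replace $g_x$. Divide the trees according to their choices for the names in $\bar x$.

Put $t^*=\tilde v_1\vee\dots\vee\tilde v_m$. Condition (L3) is inherited from the $v_a$. Every member of $S$ is $\le_K$ some $\tilde v_a$, so Lemma 3.1(3) gives (L1). A model of $t^*$ divides into finitely many parts, each of which fits some $u_i^a\in S$ over $K$. Disjoint assembly gives (L2). □

### 4.3. Schemas of unbounded depth

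Lemma 4.3 handles schemas of bounded depth. For the general case we show that either long paths absorb all earlier terms, or the terms split into boundedly many simpler parts.

Consider an occurrence of a subexpression $u$ of $t$, in the scope of binders $\nabla\tau_1\bar x_1,\dots,\nabla\tau_m\bar x_m$. We never look inside prefixes.

- A **$\theta$-opening** of $u$ replaces each $\tau_a$ by some countable ordinal at least $\theta$, and leaves the names $\bar x_a$ free.
- The **closure** of $u$ in $t$ is $\nabla\tau\bar x_1\cdots\bar x_m.\,u[\tau/\tau_1,\dots,\tau/\tau_m]$.
- The **kind** of a prefix in $t$ is a block obtained in the same way. An atom $x(d,\Gamma)$ is first replaced by $\mathrm{const}(d,\Gamma)$. Then all $\tau_a$ are replaced by $\tau$, which is bound by $\nabla\tau$.

A **presentation** of $t$ designates some disjoint occurrences of subschemas as **leaves**. The prefixes outside the leaves are its **upper prefixes**. Let $w(t)$ be the word that lists their kinds, with each prefix before those in its scope. Let $b(t)$ be the join of the closures of the leaves.

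**Lemma 4.4.** *Let $t$ have a presentation.*

1. *Every model of $t$ has a layering $X_1\cdots X_hY$ in which the $X_a$ satisfy the successive letters of $w(t)$, and $Y$ satisfies $b(t)$.*
2. *Every model of $b(t)$ is a model of $t$.*
3. *Let $u^o$ be an opening of a subschema that is not properly inside a leaf, with the inherited presentation. Then $b(u^o)\le_F b(t)$ for every finite $F$. The kind of an upper prefix in $u^o$ is at most its kind in $t$.*

**Proof.** Part 1: The witnesses for satisfaction distribute the nodes among the upper prefixes and the leaves. The order of $w(t)$ makes this a layering. Nodes sent to different leaves are incomparable, because some join separates them. On each part, we may refine the bound dates to the tree grouping of that part.

Part 2: Send each part to its leaf, and send no nodes to the upper prefixes.

Part 3: Refine the opened dates to the tree grouping. The values of the opened names are constant on trees. □

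Let $\mathcal P$ be a downward closed set of blocks, and let $\mathcal B$ be a class of schemas closed under permutations of names. Let $T(\mathcal P,\mathcal B)$ be the class of schemas with a presentation such that:

- all upper prefixes have their kinds in $\mathcal P$;
- for some $\theta$, all $\theta$-openings of all leaves lie in $\mathcal B$.

**Proposition 4.1.** *If $\mathcal B$ is good, then $T(\mathcal P,\mathcal B)$ is good.*

**Proof.** By Lemma 3.2, we may assume the proposition for all downward closed proper subsets of $\mathcal P$ and all good classes of leaves. Presentations below are always as in the definition of $T(\mathcal P,\mathcal B)$. By Lemma 4.3(2,3), the schemas $b(t)$ arising from them form a good class $\mathcal H$.

*A second induction.* Let $\lambda$ be a finite list of pairs $(\beta,F)$, each consisting of a schema and a finite set of names. Let $T_\lambda$ consist of the members of $T(\mathcal P,\mathcal B)$ with a presentation such that $\beta\not\le_F b(t)$ for all pairs in $\lambda$. An *extension* of $\lambda$ appends a pair $(b(t),F)$, where $t$ has such a presentation and $F$ is any finite set.

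An infinite succession of extensions would give $\beta_i\in\mathcal H$ with $\beta_i\not\le_{F_i}\beta_j$ for all $i<j$. This contradicts Lemma 4.1(3). It therefore suffices to prove that $T_\lambda$ is good, assuming this for all extensions of $\lambda$.

*Setting up.* Let $(t_n)$ be a sequence in $T_\lambda$, with presentations. Apply Lemma 4.2 to $(\{t_n\})$, fixing all the sets of names in $\lambda$. The sequence stays in $T_\lambda$, and its weak regularity now implies its regularity.

Put $w_n=w(t_n)$ and $b_n=b(t_n)$. Choose $\theta>0$ above all ordinals of the $t_n$, such that all $\theta$-openings of their leaves lie in $\mathcal B$. Let $I$ be the set of indices supplied by Lemma 4.1(3) for $(b_n)$. For each $k$, put $N_k=\{0,\dots,k\}$, and choose a term $\beta_k$ of $(b_n)$ such that
$$b_i\le_{N_k}\beta_k\qquad\text{for all } i\in I\text{ with } i\le k.$$
Let $W_k=(w_0\cdots w_k)^k$.

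A *chain in $t_j$ for a word* $\kappa_1\cdots\kappa_h$ consists of $u_0=t_j$ and, for $1\le a\le h$, an occurrence of $A_a\cdot u_a$ in $u_{a-1}$. Here $A_a$ must be an upper prefix whose kind, in some $\theta$-opening of $u_{a-1}$, is at least $\kappa_a$.

Call $t_j$ *$k$-rich* if it has a chain for $W_k$ such that $\beta_k\le_{N_k}b(u_h^o)$ for some $\theta$-opening $u_h^o$ of its last member. The opened names are chosen outside $N_k$.

**Case 1: For some $k$, almost all $t_j$ fail to be $k$-rich.**

Write $W_k=\kappa_1\cdots\kappa_h$. Let $\mathcal C_{h+1}$ be the closure under permutations of $T_{\lambda'}$, where $\lambda'$ extends $\lambda$ by $(\beta_k,N_k)$. For $a=h,\dots,1$, define
$$\mathcal P_a=\{A\in\mathcal P:\kappa_a\not\le A\},\qquad
\mathcal C_a=T\bigl(\mathcal P_a,\ \mathcal B\cup\{A\cdot u:u\in\mathcal C_{a+1}\}\bigr).$$
The class $\mathcal C_{h+1}$ is good by the second induction hypothesis. Each $\mathcal P_a$ is a proper subset of $\mathcal P$, since it omits $\kappa_a$. So all $\mathcal C_a$ are good, by Lemma 4.3(1) and the first induction hypothesis.

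Suppose $t_j$ is not $k$-rich. We show by downward induction on $a$ that if $u$ ends a chain for $\kappa_1\cdots\kappa_{a-1}$, then every $\theta$-opening $u^o$ lies in $\mathcal C_a$.

For $a=h+1$, the failure of richness gives the new condition of $\lambda'$. The other conditions follow from Lemma 4.4(3).

For $a\le h$, give $u^o$ a new presentation. Its leaves are the outermost subschemas that are either old leaves, or of the form $A\cdot v$ with $A$ an upper prefix of kind at least $\kappa_a$ in $u^o$. The remaining upper prefixes have their kinds in $\mathcal P_a$. Each such $v$ ends a chain for $\kappa_1\cdots\kappa_a$, and its $\theta$-openings relative to $u^o$ are $\theta$-openings relative to $t_j$. They therefore lie in $\mathcal C_{a+1}$, which proves $u^o\in\mathcal C_a$.

Thus almost all $t_j$ lie in $\mathcal C_1$, and the sequence is tame.

**Case 2: For every $k$, almost all $t_j$ are $k$-rich.**

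Let $k(j)\le j$ be largest such that $t_j$ is $k(j)$-rich. Fix a witnessing chain and opening, and put $b'_j=b(u_h^o)$. For every $k$, almost all $j$ have $k(j)\ge k$. The sequence $(b'_j)$ lies in $\mathcal H$, so it is weakly regular with some kernel $K$.

This sequence weakly covers $b_i$ over $K$ for every $i\in I$. Indeed, choose $j$ such that $k(j)\ge i$, the set $N_{k(j)}$ contains $K$, and $b'_j$ is weakly covered. Then $b_i\le_K\beta_{k(j)}\le_K b'_j$.

Let $\Delta$ be the set of all letters of the words $w_n$.

*Claim.* Let $i\in I$ and let $w$ be a word over $\Delta$. There is an $r$ such that, for every finite $F\supseteq K$ and almost all $j$, some set $R$ with $|R|\le r$ and $R\cap F=\emptyset$ has the following property. Take a frame with an assignment whose values on $K$ respect the dates in $t_j$. Suppose it has layers satisfying the letters of $w$, followed by a last layer $Y$ that fits $b_i$ over $K$. Then it fits $t_j$ over $K$ via $R$.

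*Proof of the claim.* For almost all $j$, we have $N_{k(j)}\supseteq F$, and $b_i\le_K b'_j$ via a set $R'$ that avoids $F$ and whose size is bounded in terms of $i$. We may also assume that $w^{|F|+1}$ is a subsequence of $W_{k(j)}$.

By Definition 3.2(2), the atoms on the chain have distinct names, none of them free in $u_h$. So one of the $|F|+1$ copies of $w$ uses no free name in $F$. Let $R$ consist of the free names of $t_j$ that lie in $R'$ or belong to atoms of this copy. Then $|R|\le|R'|+|w|$.

Insert empty layers so that the given layering becomes $X_1\cdots X_hY$, with nonempty $X_a$ only at positions of the chosen copy. Let $\approx$ be the intersection of the groupings before $\theta$, and replace all groupings from $\theta$ onward by $\approx$. This affects neither the hypotheses nor the conclusion. All opened dates now denote $\approx$.

The layer $Y$ fits $b'_j$, and hence $u_h^o$, over $K$ via $R'$, by Lemma 4.4(2). This supplies values for free names and opened names. The values of the opened names are constant on $\approx$-classes.

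Each $X_a$ satisfies the kind of $A_a$ in an opening of $u_{a-1}$. If $A_a$ is an atom and $X_a$ is nonempty, give its name the labeling of $X_a$ as value. There are three possibilities.

- The name is free in $t_j$. The value is constant on the classes of its date.
- The name is bound outside $u_{a-1}$. The value is constant on $\approx$-classes.
- The name is bound inside $u_{a-1}$. The value is constant on the trees of $X_a$.

In the first two cases, extend the value to the whole frame. In the third, extend it to a function constant on the trees of $Z_a=X_a\cdots X_hY$. This is possible because $X_a$ is closed under ancestors in $Z_a$, so the tree grouping of $Z_a$ restricts to that of $X_a$. No name receives two values. Give the remaining bound names arbitrary constant values.

We verify by downward induction that $Z_a$ satisfies $u_{a-1}$, with the dates bound outside $u_{a-1}$ read as $\approx$. This is known for $Z_{h+1}=Y$. For $a\le h$, follow the path from $u_{a-1}$ to $A_a\cdot u_a$. Send all of $Z_a$ along this path at every join, and send no nodes to the intervening prefixes. Each intervening binder interprets its date as the tree grouping of $Z_a$, and the chosen values of its names are constant on those trees. By construction, $X_a$ then satisfies $A_a$. The forest $Z_{a+1}$ satisfies $u_a$ by induction and Lemma 3.1(1), since these groupings refine $\approx$. The case $a=1$ proves the claim.

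By Lemma 4.4(1), the claim with $w=w_i$ shows that $(t_n)$ is weakly regular with kernel $K$. Hence it is regular.

To obtain a limit, apply further permutations fixing $K$, as in Lemma 4.1(2), so that $(b_n)$ has a limit $b^*$ with kernel $K'\supseteq K$. These permutations preserve regularity and fitting over $K$. Put
$$t^*=\mathrm{star}_0(\Delta)\cdot b^*.$$
Lemma 4.4(1) gives (L1), and (L3) is inherited from $b^*$. A model of $t^*$ has finitely many layers from $\Delta$, followed by a layer that fits some $b_i$ with $i\in I$. By the claim, it fits almost all $t_j$ over $K$. By Lemma 4.1(1), it does so over $K'$. This is (L2). □

**Theorem 4.1.** *Every sequence of schemas is tame.*

**Proof.** In Proposition 4.1, let $\mathcal P$ contain all blocks, let $\mathcal B$ be empty, and use presentations without leaves. □

## 5. From language collections to schemas

Call a schema **plain** if it contains no ordinal other than $0$. For plain $t$ and $\rho:\mathbb N\to\mathbb N$, write $Y\models t[\rho]$ if the forest $Y$ satisfies $t$ when each free name $x$ has the constant value $\rho(x)$. This depends on finitely many values of $\rho$. A statement holds for **generic** $\rho$ if it holds on a comeager subset of the Baire space $\mathbb N^{\mathbb N}$. A generic $\rho$ will serve as the translation of answers.

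**Lemma 5.1.** *For every countable family $(t_m)$ of plain schemas there is a plain schema $t$, each of whose free names is free in some $t_m$, such that for every forest $Y$:*

1. *if each tree of $Y$ satisfies some $t_m[\mathrm{id}]$, then $Y\models t[\mathrm{id}]$;*
2. *for generic $\rho$, if $Y\models t[\rho]$, then each tree of $Y$ satisfies some $t_m[\rho]$.*

**Proof.** For the empty family take $\varepsilon$. Otherwise index the family by $\mathbb N$, with repetitions if needed, and put $s_n=t_0\vee\dots\vee t_n$. By Theorem 4.1 and Lemma 4.1, this sequence is weakly regular with some kernel $K$. After permutations fixing $K$, it has a plain limit $s^*$ with a kernel containing $K$.

Let $\bar x$ list the free names of $s^*$ outside $K$. Replace every date $0$ in $s^*$ by $\tau$, except the dates of names in $K$. Bind the result with $\nabla\tau\bar x$ to obtain $t$. By Lemma 3.1(4), $Y\models t[\rho]$ iff each tree of $Y$ satisfies $s^*$ with the values $\rho|K$ and some values for $\bar x$. So Part 1 follows from (L1).

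For Part 2, fix $\rho|K$ such that $Y\models t[\rho]$, and let $Y'$ be a tree of $Y$. By (L2), it fits over $K$ some $s_i$ that is weakly covered. So for every finite $F$, it fits some $s_j$ over $K$ via a set disjoint from $F$. Being one tree, it then fits one of the $t_m$ in this way.

Thus every finite extension of $\rho|K$ has a further finite extension that guarantees $Y'\models t_m[\rho]$ for some $m$. The set of such $\rho$ is open and dense among the extensions of $\rho|K$. There are only countably many choices of $\rho|K$ and $Y'$. □

Let $\mathcal L$ be scattered, and identify its members with distinct natural numbers, used both as labels and as names.

**Definition 5.1.** By recursion on trees, a tree is **realized at** $L\in\mathcal L$ under $\rho$ if:

1. its root has label $\rho(L)$;
2. for every finite $D\subseteq L$, each immediate subtree is realized at some member of $\mathcal L|D$.

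A forest is **realized in** $V\subseteq\mathcal L$ if each of its trees is realized at some member of $V$.

**Lemma 5.2.** *For each $L\in\mathcal L$ there are a finite set $D_L$ uniquely topped by $L$, a tree $X_L$, and a plain schema $t_L$, such that:*

1. *the root of $X_L$ has label $L$, and its immediate subtrees are the $X_{L'}$ with $L'\in(\mathcal L|D_L)\setminus\{L\}$;*
2. *$X_L\models t_L[\mathrm{id}]$, and the free names of $t_L$ are languages of order at most $\mathrm{acc}(L)$;*
3. *for each forest $Y$ and generic $\rho$, if $Y\models t_L[\rho]$, then $Y$ is realized in $\mathcal L|D$ for every finite $D\subseteq L$.*

**Proof.** We use induction on $\mathrm{acc}(L)$. Choose finite sets $D_0\subseteq D_1\subseteq\cdots$ with union $L$, all uniquely topped by $L$. Let $s_n$ be the schema that Lemma 5.1 gives for the $t_{L'}$ with $L'\in(\mathcal L|D_n)\setminus\{L\}$.

The sequence $(s_n)$ is weakly regular with some kernel $K$. Choose $i$ such that $s_i$ is weakly covered, and put
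$$D_L=D_i,\qquad t_L=L(0,\emptyset)\cdot s_i.$$
This is a schema, because the free names of $s_i$ have smaller order than $L$. Part 1 defines $X_L$, and Part 2 follows from Lemma 5.1(1).

For Part 3, fix the values of $\rho$ on $K$ and on the free names of $t_L$, and suppose $Y\models t_L[\rho]$. Fix a layering $Y=Y_1Y_2$ such that $Y_1$ has the constant label $\rho(L)$ and $Y_2\models s_i[\rho]$.

By weak covering, for each $n$, the condition that $Y_2\models s_j[\rho]$ for some $j\ge n$ is open and dense among the extensions of the fixed values. So for generic $\rho$, we have $Y_2\models s_j[\rho]$ for infinitely many $j$. By Lemma 5.1(2) and the induction hypothesis, for generic $\rho$ the forest $Y_2$ is realized in $\mathcal L|D_j$ for all these $j$. It is therefore realized in $\mathcal L|D$ for every finite $D\subseteq L$.

It follows, by well-founded induction on nodes, that each subtree of $Y$ rooted in $Y_1$ is realized at $L$. This proves Part 3. □

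Let $X(\mathcal L)$ be the disjoint union of the trees $X_L$.

**Lemma 5.3.** *If $X(\mathcal L)$ is realized in $\mathcal L'$ under some $\rho$, then $\mathcal L\le_w\mathcal L'$.*

**Proof.** Call $L\in\mathcal L$ a *candidate* for a data sequence $\sigma$ if $D_L\subseteq\mathrm{content}(\sigma)\subseteq L$. There is at most one candidate, since two would each have smaller order than the other.

The map $\Theta$ waits for the first candidate. From then on, it keeps the latest candidate $L$ and a language $L'\in\mathcal L'$. The language $L'$ contains the content of the output so far, and $X_L$ is realized at $L'$. Meanwhile $\Theta$ outputs a text for $L'$.

Suppose a new candidate $L_1$ appears. Then $D_L\subseteq L_1$, so $X_{L_1}$ is an immediate subtree of $X_L$. By Definition 5.1, it is realized at some language that contains the content of the output so far. The map $\Theta$ switches to that language.

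On a text for $L$, the candidate is eventually always $L$. So the output is a text for a language $L'$ with $\rho(L')=L$. Let $\Xi$ be the corresponding restriction of $\rho$. □

**Proof of Theorem 2.1.** Let $(\mathcal L_n)$ be a sequence of identifiable collections. By Proposition 2.1, we may discard the first term and assume that all the others are scattered. Let $t_n$ be the schema that Lemma 5.1 gives for $\{t_L:L\in\mathcal L_n\}$. Then $X(\mathcal L_n)\models t_n[\mathrm{id}]$.

By Theorem 4.1 and Lemma 4.1(3), there are $i<j$ with $t_i\le_\emptyset t_j$. So $X(\mathcal L_i)\models t_j[\rho]$ for all $\rho$ in a nonempty open set. By the Baire category theorem, this set contains a $\rho$ for which Lemma 5.1(2) holds for $X(\mathcal L_i)$, and Lemma 5.2(3) holds for all its trees and all $L\in\mathcal L_j$. Under this $\rho$, the forest $X(\mathcal L_i)$ is realized in $\mathcal L_j$. Lemma 5.3 gives $\mathcal L_i\le_w\mathcal L_j$. □

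## 6. Accumulation order and the structure of the degrees

### 6.1. Finite bases

**Corollary 6.1.** *Let $P$ be a property of identifiable collections that passes from $\mathcal L'$ to $\mathcal L$ whenever $\mathcal L\le_w\mathcal L'$. There are finitely many identifiable collections $\mathcal F_1,\dots,\mathcal F_m$ such that an identifiable $\mathcal L$ has $P$ iff no $\mathcal F_a$ reduces to $\mathcal L$.*

**Proof.** The collections without $P$ are upward closed in a wqo. Up to equivalence they have finitely many minimal members, and each of them lies above a minimal one. □

**Examples.**

1. Identifiability with a given ordinal mind change bound is such a property. This is [17, Proposition 6.3], whose proof does not use computability.
2. Reducibility to any fixed problem is such a property. So there are finitely many minimal obstructions to reducibility to the pattern languages, to the linear subspaces of $\mathbb Q^n$, or to COINIT.

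Theorem 2.1 also says something about computable reductions. In any infinite family of identifiable collections of recursively enumerable languages, one reduces to another relative to an oracle. An infinite antichain of effective degrees of such collections must therefore owe some of its incomparabilities to computability alone.

### 6.2. How much accumulation order determines

Reducibility implies an inequality of accumulation orders [17, Proposition 6.3]. The converse holds up to a factor of $\omega$.

**Proposition 6.1.** *If $\mathcal L$ and $\mathcal L'$ are scattered and $\omega\cdot(\mathrm{acc}(\mathcal L)+1)\le\mathrm{acc}(\mathcal L')$, then $\mathcal L\le_w\mathcal L'$.*

**Proof.** A neighborhood of a language contains languages of all smaller orders. So if the orders in $\mathcal L'|D$ have supremum at least $\omega\cdot(\beta+1)$, then infinitely many of its members have order at least $\omega\cdot\beta$. There are countably many such pairs $(D,\beta)$. Choose $\rho$ that takes every value on each of these infinite sets.

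We show by induction on $\beta=\mathrm{acc}(L)$ that $X_L$ is realized in every such $\mathcal L'|D$. Choose $L'\in\mathcal L'|D$ of order at least $\omega\cdot\beta$ with $\rho(L')=L$. The induction hypothesis applies to every immediate subtree of $X_L$ and every basic neighborhood of $L'$. So $X_L$ is realized at $L'$. Now take $D=\emptyset$ and apply Lemma 5.3. □

### 6.3. Limits of the theorem

A reduction is **strong** if all texts for one language are sent to texts for one language [14].

**Proposition 6.2.** *Among finite collections of accumulation order 1:*

1. *weak reducibility has antichains of every finite size;*
2. *strong reducibility has an infinite antichain, even if reductions need not be computable.*

**Proof.** Part 1: For $1\le k\le n$, let $\mathcal A_k$ consist of the $k$ pairs $\{2i\}\subset\{2i,2i+1\}$ with $i<k$, and $3(n-k)$ singletons disjoint from them. It has $3n-k$ languages, of which $k$ have order 1. A reduction gives an injection that does not decrease order [17, Proposition 6.3]. Since the two counts vary in opposite directions, the $\mathcal A_k$ are pairwise incomparable.

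Part 2: For $n\ge3$, take the languages $\{i\}$ and $\{i,\,i+1\bmod n\}$ with $i<n$. Their inclusion graph is a cycle of length $2n$. A strong reduction induces an injection of languages. This injection preserves inclusion, because each initial segment of a text for $L$ extends to a text for any superset of $L$. A cycle does not embed into a cycle of another length. □

## 7. Summary and future work

We have shown that, once computability is set aside, weak reducibility well-quasi-orders all identifiable language collections. Accumulation order locates a problem in this order up to a factor of $\omega$. The finer distinctions concern how many alternatives remain after given data, when their number is determined, and which subproblems share them. Schemas record these features, and the limit theorem shows that they cannot produce infinitely many independent kinds of difficulty.

Two questions remain open. First, the proof is nonconstructive, and it would be useful to find the obstructions of Corollary 6.1 explicitly for natural problems. Second, we used the fact that a language, once abandoned as a candidate, never returns. This is the origin of the restriction in Definition 3.2(2). It fails for classification problems, in which many languages share one answer. We do not know whether Theorem 2.1 extends to all such problems with countably many answers.

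## References

[1] A. Ambainis, S. Jain, A. Sharma, Ordinal mind change complexity of language identification, Theor. Comput. Sci. 220 (1999) 323–343.

[2] K. Apsitis, Derived sets and inductive inference, in: Proceedings of ALT 1994, Springer, 1994, pp. 26–39.

[3] R. Carroy, Y. Pequignot, A well-quasi-order for continuous functions, arXiv:2410.13150.

[4] M. de Brecht, A. Yamamoto, Topological properties of concept spaces (full version), Inf. Comput. 208 (2010) 327–340.

[5] D.H.J. de Jongh, R. Parikh, Well-partial orderings and hierarchies, Indag. Math. 39 (1977) 195–207.

[6] F. van Engelen, A.W. Miller, J. Steel, Rigid Borel sets and better quasiorder theory, Contemp. Math. 65 (1987) 199–222.

[7] P. Erdős, R. Rado, Intersection theorems for systems of sets, J. London Math. Soc. 35 (1960) 85–90.

[8] A. Finkel, J. Goubault-Larrecq, Forward analysis for WSTS, part I: completions, in: Proceedings of STACS 2009, pp. 433–444.

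[9] R. Freivalds, E. Kinber, C.H. Smith, On the intrinsic complexity of learning, Inf. Comput. 123 (1995) 64–71.

[10] R. Freivalds, C.H. Smith, On the role of procrastination in machine learning, Inf. Comput. 107 (1993) 237–271.

[11] E.M. Gold, Language identification in the limit, Inf. Control 10 (1967) 447–474.

[12] P. Hertling, V. Selivanov, Complexity issues for preorders on finite labeled forests, in: Logic, Computation, Hierarchies, De Gruyter, 2014.

[13] S. Jain, E. Kinber, R. Wiehagen, Language learning from texts: degrees of intrinsic complexity and their characterizations, J. Comput. Syst. Sci. 63 (2001) 305–354.

[14] S. Jain, A. Sharma, The intrinsic complexity of language identification, J. Comput. Syst. Sci. 52 (1996) 393–402.

[15] S. Jain, A. Sharma, The structure of intrinsic complexity of learning, J. Symb. Log. 62 (1997) 1187–1201.

[16] R. Laver, On Fraïssé's order type conjecture, Ann. of Math. 93 (1971) 89–111.

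[17] W. Luo, O. Schulte, Mind change efficient learning, Inf. Comput. 204 (2006) 989–1011.

[18] V. Selivanov, Hierarchies of $\Delta^0_2$-measurable $k$-partitions, Math. Log. Q. 53 (2007) 446–461.

[19] S.G. Simpson, BQO theory and Fraïssé's conjecture, in: R. Mansfield, G. Weitkamp, Recursive Aspects of Descriptive Set Theory, Oxford University Press, 1985, pp. 124–138.

[20] T. Wies, D. Zufferey, T.A. Henzinger, Forward analysis of depth-bounded processes, in: Proceedings of FoSSaCS 2010, Springer, 2010, pp. 94–108.
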